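# Oracle lower bounds on the update rank of deterministic structured modified Newton methods for quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the structured modified Newton approach of Ek and Forsgren, an interior-point iteration refreshes only $r$ of the $m$ multiplier–slack pairs in the Jacobian. We study what a small $r$ must cost. We consider all deterministic methods for bound-constrained quadratic programs that access the Hessian only through products and through solves with structured Jacobians. Let the tolerance be $\varepsilon$, let the spectrum of the Hessian lie in $[\varepsilon,1]$, and put $L=\ln(1/\varepsilon)$. Suppose that $m$ is large and that $240\ln m\le L\le m^{1/2-\delta}$ for a fixed $\delta>0$. For $1\le r\le\sqrt m$, we show that the optimal worst-case number of products and solves is

$$\Theta\Big(\min\Big\{m,\ \frac{mL}{r\ln(1+\sqrt m/r)}\Big\}\Big).$$

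In this model, rank of order $\sqrt m$ is therefore necessary to retain the usual $\mathcal O(\sqrt mL)$ bound. The contribution is the lower bound; the upper bound follows from classical partial updating. We also show that the Euclidean selection rule of Ek and Forsgren, used without refactorization, can take exponentially many iterations even when $r=m-1$.

## 1 Introduction

We consider convex quadratic programs

$$\text{minimize } \tfrac12x^THx+c^Tx\quad\text{subject to } Ax\ge b, \tag{IQP}$$

with $m$ constraints. The Jacobian in a primal-dual interior-point method depends on the iterate only through the $m$ pairs $(\lambda_i,s_i)$ of multipliers and slacks. Ek and Forsgren [5] showed that the rank-$r$ update that brings an old Jacobian closest to the current one refreshes the $r$ pairs that have moved farthest. They gave conditions for local convergence. To improve the global behavior they added two selection heuristics and periodic refactorization, and they pointed out that other strategies fit the same framework. As Gondzio and Sobral [7] note, no complexity bound was given. We ask how much any such strategy can achieve.

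Upper bounds go back to the partial updating of Karmarkar [9]. Gonzaga [8] for linear programs, and Monteiro and Adler [10] for quadratic programs, obtained $\mathcal O(\sqrt mL)$ iterations with total update rank $\mathcal O(mL)$, where $L$ measures the number of digits required. See also Wu and Braatz [14]. Nesterov and Nemirovskii [13] combined partial updating with preconditioned iterations, which trades rank for solves.

The lower bounds known to us measure other resources. Allamigeon et al. [1] count iterations of methods that stay near the barrier trajectory. Dereziński, Epperly and Meyer [3] and Diakonikolas and Kornowski [4] count matrix-vector products when no solves are available. Zhang et al. [15] treat Hessians that are evaluated only occasionally, but one such evaluation reveals a quadratic objective completely.

We bound the update rank of every deterministic method that sees $H$ only through products and structured solves. The method may refresh any pairs, give them any positive values and use any right-hand sides. Its Jacobians need not approximate the true ones, and it need not follow the barrier trajectory. Under the assumptions in the abstract, a method with $K\le10^{-6}m$ products and solves needs total rank

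$$\Omega\Big(\frac{mL}{\ln\big(2+K/(\sqrt mL)\big)}\Big)$$

in the worst case. This order is attained once $K$ exceeds a constant times $\sqrt mL$. Some restriction of $K$ is unavoidable, since $m$ products reveal $H$ in our problem class. The proof uses a resisting oracle in the sense of Nemirovski and Yudin [11].

Section 2 defines the model and states the upper bound. Section 3 proves the lower bound. Section 4 gives an example for the particular rule of [5], and Section 5 concludes.

### 1.1 Notation

Norms are Euclidean unless marked otherwise. The vector of ones is $e$, the $i$th unit vector is $e_i$, and vector inequalities hold componentwise. For a matrix $W$ and a subspace $Y$, the image of $Y$ is $WY$. Vectors defined on a subset of the indices are extended by zeros. The numerical constants have not been optimized.

## 2 Background

For $z=(x,\lambda,s)$, $\Lambda=\operatorname{diag}(\lambda)$ and $S=\operatorname{diag}(s)$, let

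$$F_\mu(z)=\begin{pmatrix}Hx+c-A^T\lambda\\ Ax-s-b\\ \Lambda Se-\mu e\end{pmatrix},\qquad F'(z)=\begin{pmatrix}H&-A^T&0\\A&0&-I\\0&S&\Lambda\end{pmatrix}.$$

A structured modified Newton iteration solves $F'(\bar z)\Delta z=-F_\mu(z)$, where $\bar z$ holds stored pairs $(\bar\lambda_i,\bar s_i)>0$.

For $0<\varepsilon<1$, put $L=\ln(1/\varepsilon)$ and let $\mathcal P(m,\varepsilon)$ be the class of problems

$$\text{minimize } \tfrac12x^THx\quad\text{subject to } x\ge e_1,$$

where $H\in\mathbb R^{m\times m}$ is symmetric and $\varepsilon I\preceq H\preceq I$. Here an evaluation of $F_\mu$ takes one product with $H$. A system with matrix $F'(\bar z)$ and any right-hand side $(r_1,r_2,r_3)$ condenses to

$$(H+D)\Delta x=r_1+Dr_2+\bar S^{-1}r_3,\qquad D=\bar S^{-1}\bar\Lambda,$$

and $\Delta s$ and $\Delta\lambda$ then follow without access to $H$. Refreshing $r$ pairs changes at most $r$ entries of $D$.

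**Definition 1 (Method).** A *call* is a product $Hv$ or a solve $(H+D)^{-1}v$, where $v\in\mathbb R^m$ and $D$ is diagonal and positive definite. A *method* for $\mathcal P(m,\varepsilon)$ chooses its calls and its output as deterministic functions of the earlier answers. On every problem in the class it returns $z$ with $\lambda\ge0$, $s\ge0$ and $\|F_0(z)\|\le\varepsilon$.

Arithmetic is exact, and all computation other than calls is free. The stopping test is that of [5].

**Definition 2 (Total rank and new solves).** Let $D^1,D^2,\dots$ be the matrices used in the solves of a run. The *total rank* is $R=\sum_{j\ge2}\operatorname{rank}(D^j-D^{j-1})$. A solve is *new* if its matrix differs in more than $m/5$ entries from that of every earlier new solve.

By the triangle inequality, a run with $N$ new solves satisfies

$$R\ge (N-1)m/5. \tag{1}$$

The following upper bound is known in essence [8, 9, 13]. The Appendix proves it in the present model.

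**Proposition 1.** *For $m\ge2$, $L\ge\ln m$ and $\tau\ge2$, there is a method for $\mathcal P(m,\varepsilon)$ with $\mathcal O(\tau\sqrt mL)$ calls and total rank $\mathcal O(mL/\ln\tau)$.*

For a subspace $Z\subseteq\mathbb R^m$, let $H_Z$ be the matrix that equals $\varepsilon I$ on $Z$ and $I$ on $Z^\perp$. Our hard problems have such Hessians.

**Lemma 1.** *Each call can be represented by a pair $(W,v)$, with $W$ diagonal and positive definite, so that the following holds. If $X\perp Y$ and $v\in X+WY$, then the answer is the same for all $H_Z$ with $X\subseteq Z\subseteq Y^\perp$. A product has $W=I$, and for a solve $W_{ii}$ depends only on $D_{ii}$.*

*Proof.* Let $\xi\in X$ and $\eta\in Y$. If $v=\xi+\eta$, then $H_Zv=\varepsilon\xi+\eta$. For a solve with right-hand side $v_0$, put $W=(\varepsilon I+D)^{-1}(I+D)$ and $v=(\varepsilon I+D)^{-1}v_0$. If $v=\xi+W\eta$, then $(H_Z+D)(\xi+\eta)=v_0$. ∎

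We say that orthogonal subspaces $X$ and $Y$ *resolve* the call if $v\in X+WY$. This property is unchanged when $W$ is multiplied by a positive scalar.

## 3 A lower bound on the update rank

**Theorem 1.** *Let $m\ge10^6$, $L\ge240\ln m$ and $K\le10^{-6}m$. Consider a method that makes at most $K$ calls on every problem in $\mathcal P(m,\varepsilon)$, and let $N$ be its largest number of new solves on any of them. Then*

$$N-1\ge\frac{L}{120\ln m}. \tag{2}$$

*If in addition $L\le m^{1/2-\delta}$, where $0<\delta<1/2$, then*

$$N-1\ge\frac{\delta L}{4800\ln(2+\chi)},\qquad\text{where }\chi=\frac{K}{\sqrt mL}. \tag{3}$$

*On a problem where $N$ is attained, the total rank is at least $m/5$ times these bounds.*

The assumptions on $m$, $L$ and $K$ in the first sentence are in force throughout the proof. We let the method make one last product, with its output $x$. It then makes at most $T=K+1\le2\cdot10^{-6}m$ calls.

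An adversary answers the calls by enlarging two orthogonal subspaces $X$ and $Y$ so that each call is resolved. By Lemma 1, the resulting run is the actual run on every $H_Z$ with $X\subseteq Z\subseteq Y^\perp$.

The adversary also keeps a nonnegative vector that could still be placed in $Z$, and another that could still be placed in $Z^\perp$. The method cannot stop while both are short. We show that they can be made to grow slowly between new solves.

### 3.1 Frames

**Definition 3 (Frame).** A *frame* consists of subspaces $X\perp Y$ of $\mathbb R^m$, an index set $\mathcal F\subseteq\{1,\dots,m\}$ containing $1$, numbers $\rho_i>0$ for $i\in\mathcal F$, and entrywise nonnegative matrices $P,Q\in\mathbb R^{m\times\mathcal F}$, such that

1. $\operatorname{range}P\perp Y$, $\operatorname{range}Q\perp X$ and $P^TQ=I$;
2. the rows with indices in $\mathcal F$ form $\operatorname{diag}(\rho)$ in $P$ and $\operatorname{diag}(\rho)^{-1}$ in $Q$;
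3. $\dim X+\dim Y+|\mathcal F|=m$.

Its *weights* are $w_i=\max\{\|Pe_i\|,\|Qe_i\|\}$, $i\in\mathcal F$.

The initial frame has $X=Y=\{0\}$, $P=Q=I$ and $w=e$. The first lemma shows that the weights must become large.

**Lemma 2.** *If the subspaces of a frame resolve all calls of a run, including the last product, then $\ln w_1>L/10$.*

*Proof.* Suppose not, and put $\Gamma=\varepsilon^{-1/5}\ge m$. The vectors $p=Pe_1/\rho_1$ and $q=\rho_1Qe_1$ satisfy $p\ge e_1$ and $q\ge e_1$. Since $\rho_1\le w_1$ and $1/\rho_1\le w_1$, both have norm at most $w_1^2\le\Gamma$.

Take $H=H_Z$ with $Z=X+\operatorname{span}(p)\subseteq Y^\perp$, and let $(x,\lambda,s)$ be the output. The residuals $r_1=Hx-\lambda$ and $r_2=x-s-e_1$ have norm at most $\varepsilon$, and $s^T\lambda\le\sqrt m\,\varepsilon$. The last product gives $x=\xi+\eta$ with $\xi\in X$ and $\eta\in Y$. Hence

$$\Gamma\|\eta\|\ge q^T\eta=q^Tx=q^T(e_1+s+r_2)\ge1-\varepsilon\Gamma\ge\tfrac12. \tag{4}$$

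Since $Hx=\varepsilon x+(1-\varepsilon)\eta$ and $p\perp\eta$,

$$(x-p)^THx\ge\varepsilon\|x\|^2-\varepsilon\Gamma\|x\|+(1-\varepsilon)\|\eta\|^2.$$

On the other hand, $x-p\le s+r_2$, $\lambda\ge0$ and $\|\lambda\|\le\|x\|+1$, so

$$(x-p)^THx=(x-p)^T(\lambda+r_1)\le\varepsilon\big(\sqrt m+1+\Gamma+2\|x\|\big).$$

Combining these inequalities and maximizing over $\|x\|$ gives

$$(1-\varepsilon)\|\eta\|^2\le\varepsilon\big(\sqrt m+1+\Gamma+(\Gamma+2)^2/4\big)\le\varepsilon\Gamma^2.$$

With (4) this yields $1\le8\varepsilon\Gamma^4=8/\Gamma$, a contradiction. ∎

Next we express a call in the coordinates of a frame. For a call $(W,v)$, let $\hat W=\operatorname{diag}(W_{ii}/\rho_i^2:i\in\mathcal F)$.

**Lemma 3.** *Given a frame and a call, there are $\tilde v\in\mathbb R^{\mathcal F}$ and a symmetric $V\succ0$ with*

$$\operatorname{rank}(V-\hat W)\le m-|\mathcal F|$$

*and the following property. If $\mathcal X\perp\mathcal Y$ are subspaces of $\mathbb R^{\mathcal F}$ and $\tilde v\in\mathcal X+V\mathcal Y$, then $X+P\mathcal X$ and $Y+Q\mathcal Y$ are orthogonal and resolve the call.*

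*Proof.* Since $X\perp Y$ and $W\succ0$, we have $X\cap WY=\{0\}$. Thus $(X+WY)^\perp$ has dimension $|\mathcal F|$. Form $\tilde Q$ by subtracting from each column of $Q$ its $W$-orthogonal projection onto $Y$. The columns of $\tilde Q$ lie in $(X+WY)^\perp$ and $P^T\tilde Q=I$, so they are a basis of that space.

Put $V=\tilde Q^TW\tilde Q=\tilde Q^TWQ$ and $\tilde v=\tilde Q^Tv$. Then

$$v-P\phi-WQ\psi\in X+WY\iff\tilde v=\phi+V\psi.$$

This gives the stated property, with orthogonality following from item 1 of Definition 3.

For the rank bound, let $E$ have columns $e_i/\rho_i$, $i\in\mathcal F$. Item 2 gives $P^TE=I$ and $Q^TWE=\hat W$. The condition $E\psi\in(X+WY)^\perp$ imposes at most $m-|\mathcal F|$ linear equations on $\psi$. When it holds, $E\psi=\tilde Q\psi'$ for some $\psi'$, and multiplication by $P^T$ gives $\psi'=\psi$. Also $WE\psi\perp Y$, so $V\psi=\tilde Q^TWE\psi=Q^TWE\psi=\hat W\psi$. ∎

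The following lemma lets the adversary choose the new directions before looking at the right-hand side, up to a controlled error.

**Lemma 4.** *Let $V\succ0$, $\mathcal X\perp\mathcal Y$ and $\tilde v\notin\mathcal X+V\mathcal Y$. Suppose that $\phi+V\psi=0$, $\psi\ne0$, $\phi\perp\mathcal Y$ and $\psi\perp\mathcal X$, and put $a=-\phi^T\psi>0$. There is a vector $g$ with $\|g\|^2\le a$ such that*

$$\mathcal X^+=\mathcal X+\operatorname{span}(\phi+g),\qquad\mathcal Y^+=\mathcal Y+\operatorname{span}(\psi+g)$$

*are orthogonal and $\tilde v\in\mathcal X^++V\mathcal Y^+$.*

*Proof.* Consider the map $(\xi,\eta,h)\mapsto\xi+h+V(\eta+h)$ on $\mathcal X\times\mathcal Y\times(\mathcal X+\mathcal Y)^\perp$. The inner product of its value with $\eta+h$ is $\|h\|^2+(\eta+h)^TV(\eta+h)$. The map is therefore injective, and hence onto. Write $\tilde v$ in this form. By assumption, $h\ne0$.

The polynomial

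$$(h+t\phi)^T(h+t\psi)=\|h\|^2+t\,h^T(\phi+\psi)-at^2$$

has two real roots with product $-\|h\|^2/a$. Choose a root with $t^2\ge\|h\|^2/a$ and set $g=h/t$. Then $\phi+g\perp\psi+g$, $\phi+g\perp\mathcal Y$ and $\psi+g\perp\mathcal X$. Finally, $\tilde v=\xi+t(\phi+g)+V\big(\eta+t(\psi+g)\big)$. ∎

A frame is then restored by eliminating a few indices.

**Lemma 5.** *Given a frame, let $\mathcal X\perp\mathcal Y$ be subspaces of $\mathbb R^{\mathcal F}$. Let $\mathcal B,\mathcal B'\subseteq\mathcal F\setminus\{1\}$ be disjoint, and put $\mathcal F^+=\mathcal F\setminus(\mathcal B\cup\mathcal B')$. Suppose that for each $i\in\mathcal F^+$ there are $c^i\ge0$ supported on $\mathcal B$ and $d^i\ge0$ supported on $\mathcal B'$ with*

$$e_i+c^i\perp\mathcal Y,\qquad e_i+d^i\perp\mathcal X.$$

*Then there is a frame on $\mathcal F^+$ with the same $\rho_i$, with columns $P^+e_i=P(e_i+c^i)$ and $Q^+e_i=Q(e_i+d^i)$, and with subspaces $X^+\supseteq X+P\mathcal X$ and $Y^+=Y+Q\mathcal Y$.*

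*Proof.* Nonnegativity and item 2 are inherited. The disjoint supports give $(P^+)^TQ^+=I$, and the assumption on $c^i$ gives $\operatorname{range}P^+\perp Y^+$. These two facts show that $Q^+$ has full column rank and that the sum $Y^++\operatorname{range}Q^+$ is direct. Let $X^+$ be the orthogonal complement of this sum. Items 1 and 3 then hold, and the assumption on $d^i$ gives $X+P\mathcal X\subseteq X^+$. ∎

### 3.2 Phases

One *phase* begins at the start of the run, and another begins just before each new solve is answered. There are at most $N+1$ phases. Fix a parameter $\kappa\ge1$.

**Lemma 6.** *Suppose that at most $6T$ indices are eliminated in the run. At the start of each phase the adversary can partition $\mathcal F\setminus\{1\}$ into sets $\mathcal I$ and $\mathcal J$, and rescale the frame, so that the following holds.*

1. *No weight grows by more than a factor $\sqrt\kappa$ in the rescaling.*
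2. *At every call of the phase, after $W$ is multiplied by a suitable positive scalar, at least $m/50$ indices $i\in\mathcal I\cap\mathcal F$ have $\hat W_{ii}\le1/\kappa$, and at least $m/50$ indices $j\in\mathcal J\cap\mathcal F$ have $\hat W_{jj}\ge\kappa$.*

*Proof.* List the identity and the matrices $W$ of all new solves so far, including the one that opens the phase. Scale each listed matrix so that $1$ is a median of $\hat W_{ii}$ over $\mathcal F\setminus\{1\}$. This set has at least $0.99m$ elements. Thus at least $0.495m$ of these entries are at most $1$, and at least $0.495m$ are at least $1$.

Assign each index to $\mathcal I$ or $\mathcal J$ by a fair coin. For each listed matrix, we require $0.24m$ entries of the first kind in $\mathcal I$ and $0.24m$ of the second kind in $\mathcal J$. By Hoeffding's inequality, this fails with probability at most $2(T+1)\exp(-10^{-4}m)<1$. Fix a partition for which it holds.

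For $i\in\mathcal I$, multiply $\rho_i$ and $Pe_i$ by $\sqrt\kappa$ and divide $Qe_i$ by $\sqrt\kappa$. Do the opposite on $\mathcal J$. The result is a frame, and item 1 holds. Each $\hat W$ is divided by $\kappa$ on $\mathcal I$ and multiplied by $\kappa$ on $\mathcal J$.

Up to the scalar factor, the matrix of any call in the phase differs from a listed one in at most $m/5$ entries. Since elimination preserves the remaining $\rho_i$, at least $0.24m-0.2m-6T\ge m/50$ indices of each kind remain. ∎

We call the two kinds of indices in item 2 *low* and *high*, and we apply Lemma 3 to the scaled $W$. We now give two strategies for the adversary. The first is stronger when there are few calls, and the second when there are many.

### 3.3 Elimination after each call

**Proposition 2.** *For every $\kappa\ge128$,*

$$\frac L{10}\le\frac12\ln m+(N+1)\ln\sqrt\kappa+\frac{120\,T}{\sqrt{\kappa m}}+\frac{3500\,T^{3/2}}m. \tag{5}$$

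*Proof.* The adversary eliminates at most four indices per call, so Lemma 6 applies. Put $\theta=1/\kappa+800T/m\le1/64$. Consider a call, with $V$ and $\tilde v$ from Lemma 3. If $\tilde v=0$, the call is already resolved, so assume $\tilde v\ne0$.

Let $C=(I+V)^{-1}$ and $\hat C=(I+\hat W)^{-1}$. Both lie between $0$ and $I$ in the semidefinite order. Their difference $C(\hat W-V)\hat C$ has norm at most $1$ and rank at most $4T$. Consequently,

$$\sum_{i\in\mathcal F}|C_{ii}-\hat C_{ii}|\le4T.$$

At most $m/200$ indices have $|C_{ii}-\hat C_{ii}|>800T/m$, and at most $m/200$ have $w_i>\sqrt{200/m}\,\|w\|$. Outside these two sets, choose distinct low indices $i_1,i_2$ and distinct high indices $j_1,j_2$. The former satisfy $1-C_{ii}\le\theta$ and the latter satisfy $C_{jj}\le\theta$. For $f=e_{i_1}-e_{i_2}$ and $f'=e_{j_1}-e_{j_2}$, positive semidefiniteness gives

$$f^T(I-C)f\le4\theta,\qquad f'^TCf'\le4\theta.$$

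Put $h=Cf'+(I-C)f$ and

$$\phi=f'-h=(I-C)(f'-f),\qquad\psi=f-h=C(f-f').$$

Then $\psi\ne0$, and $\phi+V\psi=0$ because $VC=I-C$. Since $f\perp f'$, the number $a=-\phi^T\psi$ satisfies

$$a+\|h\|^2=h^T(f+f')=f^T(I-C)f+f'^TCf'\le8\theta.$$

Apply Lemma 4 with both subspaces equal to $\{0\}$, and put $\gamma=g-h$. The resulting subspaces are $\mathcal X=\operatorname{span}(f'+\gamma)$ and $\mathcal Y=\operatorname{span}(f+\gamma)$, where

$$\|\gamma\|\le\sqrt a+\|h\|\le4\sqrt\theta\le\tfrac12.$$

Take $\mathcal B=\{i_1,i_2\}$ and $\mathcal B'=\{j_1,j_2\}$. The vector $f+\gamma$ is at least $1/2$ at $i_1$, at most $-1/2$ at $i_2$, and equal to $\gamma_i$ at each $i\in\mathcal F^+$. Hence $e_i+c^i\perp\mathcal Y$ for a nonnegative multiple $c^i$ of $e_{i_1}$ or $e_{i_2}$ with $\|c^i\|\le2|\gamma_i|$. The vector $f'+\gamma$ gives $d^i$ in the same way. Lemmas 3 and 5 produce a frame that resolves the call and has

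$$w_i^+\le w_i+2|\gamma_i|\sqrt{200/m}\,\|w\|,\qquad\text{so that}\qquad\|w^+\|\le\big(1+120\sqrt{\theta/m}\big)\|w\|.$$

Initially $\|w\|=\sqrt m$, and each rescaling contributes a factor of at most $\sqrt\kappa$. Lemma 2 and the inequality $\sqrt\theta\le\kappa^{-1/2}+29\sqrt{T/m}$ now give (5). ∎

### 3.4 Elimination after each phase

The last term of (5) comes from the difference $V-\hat W$. We avoid it by choosing dense directions in the nullspace of this difference.

**Proposition 3.** *It holds that $L/10\le6(N+1)\ln m$.*

*Proof.* Take $\kappa=m^7$. The frame is held fixed during each phase. At the end of the phase we eliminate at most six indices per call, so Lemma 6 applies.

*During a phase.* We maintain orthogonal subspaces

$$\mathcal X=\operatorname{span}\{f'_l+\gamma'_l:l\le t\},\qquad\mathcal Y=\operatorname{span}\{f_l+\gamma_l:l\le t\},$$

starting from $t=0$, and we answer calls with $X+P\mathcal X$ and $Y+Q\mathcal Y$. The vectors $f_l$ are orthonormal, supported on $\mathcal I$ and orthogonal to $e$. The same holds for the $f'_l$, with $\mathcal J$ in place of $\mathcal I$. All $\gamma_l$ and $\gamma'_l$ have norm at most $2/\sqrt\kappa$.

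A call with $\tilde v\in\mathcal X+V\mathcal Y$ needs no action. For any other call, choose a unit vector $f$ supported on the low indices with

$$(V-\hat W)f=0,\quad f\perp\mathcal X,\quad\hat Wf\perp\mathcal Y,\quad f\perp e,f_1,\dots,f_t,$$

and a unit vector $f'$ supported on the high indices with

$$(V-\hat W)\hat W^{-1}f'=0,\quad f'\perp\mathcal Y,\quad\hat W^{-1}f'\perp\mathcal X,\quad f'\perp e,f'_1,\dots,f'_t.$$

Each system has at most $6T+3T+1<m/50$ independent equations, so these vectors exist.

The vectors $\phi=f'-\hat Wf$ and $\psi=f-\hat W^{-1}f'$ satisfy the assumptions of Lemma 4, with

$$a=f^T\hat Wf+f'^T\hat W^{-1}f'\le2/\kappa.$$

The new generators $\phi+g$ and $\psi+g$ differ from $f'$ and $f$ by at most $1/\kappa+\sqrt{2/\kappa}\le2/\sqrt\kappa$. Thus the stated properties persist, and Lemma 3 shows that the call is resolved.

*At the end of a phase.* If $t=0$, nothing is needed. Otherwise let $G_0$ have rows $f_l^T$ and let $G$ have rows $(f_l+\gamma_l)^T$. Then $\|G-G_0\|\le2\sqrt{t/\kappa}\le m^{-3}$.

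Choose a set $\mathcal B_0\subseteq\mathcal I$ of $t$ columns of $G_0$ whose determinant is largest in absolute value. Let $M_0$ and $M$ be the corresponding submatrices of $G_0$ and $G$. By Cramer's rule, the entries of $M_0^{-1}G_0$ lie in $[-1,1]$. The rows of $G_0$ are orthonormal, so $\|M_0^{-1}\|=\|M_0^{-1}G_0\|\le m$. It follows that $\|M^{-1}\|\le2m$.

By Carathéodory's theorem, the sum of the vectors $(G_0e_i,1)\in\mathbb R^{t+1}$ over $i\in\mathcal I\setminus\mathcal B_0$ is a nonnegative combination of at most $t+1$ of them. Since $\sum_{i\in\mathcal I}G_0e_i=0$, we obtain a vector $h\ge0$ with

$$G_0h=0,\qquad h_i=1\ \ (i\in\mathcal B_0),\qquad\|h\|_1\le m,$$

whose support $\mathcal B\subseteq\mathcal I$ has at most $2t+1$ elements.

We regard the values of $M^{-1}$ as vectors supported on $\mathcal B_0$. Since $\|M^{-1}Gh\|\le2/m$, the vector $h'=h-M^{-1}Gh$ is nonnegative and at least $1/2$ on $\mathcal B_0$. It also satisfies $Gh'=0$ and $\|h'\|_1\le2m$. For every $i$ we have $\|M^{-1}Ge_i\|\le4m$. Therefore

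$$c^i=8m\,h'-M^{-1}Ge_i$$

is nonnegative and supported on $\mathcal B$, with $G(e_i+c^i)=0$ and $\|c^i\|_1\le20m^2$.

The same construction for $\mathcal X$ gives $\mathcal B'\subseteq\mathcal J$ and vectors $d^i$. Lemma 5 now eliminates at most $4t+2\le6t$ indices and multiplies $\|w\|_\infty$ by at most $1+20m^2$.

Including the rescaling, a phase multiplies $\|w\|_\infty$ by at most $21m^{5.5}\le m^6$. Initially $\|w\|_\infty=1$, so Lemma 2 gives the result. ∎

### 3.5 The trade-off between rank and calls

*Proof of Theorem 1.* Proposition 3 gives $N+1\ge L/(60\ln m)\ge4$. Hence $N-1\ge(N+1)/2$, and (2) follows. For (3), put $\ell=\ln(2+\chi)\ge\ln2$. It suffices to show that $N+1\ge\delta L/(2400\ell)$. Note that $T\le(2+\chi)\sqrt mL$.

Suppose first that $3500\,T^{3/2}/m\le L/50$, and take $\sqrt\kappa=6000(2+\chi)$ in (5). The first, third and fourth terms on the right are each at most $L/50$, and $\ln\sqrt\kappa\le14\ell$. Thus $N+1\ge L/(350\ell)$.

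Otherwise $T>(mL)^{2/3}/3200$, so

$$2+\chi\ge\frac{(\sqrt m/L)^{1/3}}{3200}\ge\frac{m^{\delta/3}}{3200}.$$

This gives $\delta\ln m\le39\ell$, and Proposition 3 yields $N+1\ge\delta L/(2340\ell)$.

The statement about the total rank is (1). ∎

**Corollary 1.** *Fix $0<\delta<1/2$, and let $m\ge10^6$ and $240\ln m\le L\le m^{1/2-\delta}$. There is an absolute constant $C_0$ such that the following holds for methods for $\mathcal P(m,\varepsilon)$. The implied constants depend only on $\delta$.*

*(a) For $C_0\sqrt mL\le K\le10^{-6}m$, the least worst-case total rank of a method with at most $K$ calls is*

$$\Theta\Big(\frac{mL}{\ln\big(K/(\sqrt mL)\big)}\Big).$$

*(b) For an integer $1\le r\le\sqrt m$, the least worst-case number of calls of a method that changes at most $r$ entries of $D$ between consecutive solves is*

$$\Theta\Big(\min\Big\{m,\ \frac{mL}{r\ln(1+\sqrt m/r)}\Big\}\Big).$$

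*Proof.* For (a), combine Theorem 1 with Proposition 1 for $\tau=\sqrt\chi$. If $C_0$ is large enough, then $\tau\ge2$ and that method makes at most $K$ calls.

For (b), put $y=\sqrt m/r\ge1$. The lower bound is immediate if $K>10^{-6}m$. Otherwise, $R\le rK$ and Theorem 1 give $\chi\ln(2+\chi)=\Omega(y)$. Either $\chi\ge y$ or $\ln(2+\chi)\le\ln(2+y)$. In both cases $\chi=\Omega(y/\ln(1+y))$, as required.

For the upper bound, use Proposition 1 with $\tau=1+\sqrt y$. Split each update into pieces of rank at most $r$, separated by solves whose answers are ignored. This adds at most $R/r$ calls, for a total of

$$\mathcal O\Big(\sqrt mL\Big(\sqrt y+\frac y{\ln(1+y)}\Big)\Big)=\mathcal O\Big(\frac{mL}{r\ln(1+y)}\Big).$$

Alternatively, $m$ products determine $H$, and hence the solution. ∎

### 3.6 Relation to previous work on low-rank updates

In the range of Corollary 1, a method with $\mathcal O(\sqrt mL)$ calls needs total rank $\Omega(mL)$. The average rank $\mathcal O(\sqrt m)$ per iteration of classical partial updating [8, 10] is thus optimal in this model. Allowing as many as $10^{-6}m$ calls saves at most a factor of order $\ln m$ in total rank.

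Definition 1 covers the approach of [5] with either of its heuristics, and with any other deterministic choice of pairs, step sizes and barrier parameters based on the computed vectors. It also covers higher-order correctors, Krylov methods preconditioned by $F'(\bar z)$, and Broyden updates applied on top of a stored factorization as in [6]. Techniques that work with the entries of $H$, such as the constraint preconditioners in [2], lie outside the model.

Theorem 1 also applies to refactorization strategies. If the accumulated rank between two factorizations is at most $m/5$, then each factorization serves at most one new solve. In that case (2) and (3) bound the number of factorizations from below. This includes the rank budgets $m/10$ and $m/100$ described in [5].

## 4 The Euclidean selection rule

The particular rule of [5] admits no bound that is polynomial in the input length. We use Algorithm 1 of [5] without refactorization, which proceeds as follows. It iterates while $\|F_\mu(z)\|>\mu$. It then stops if $\|F_0(z)\|\le\varepsilon$, and otherwise divides $\mu$ by ten. Each of the primal and dual step sizes is the smaller of $1$ and $0.98$ times the largest feasible step. The first Jacobian is exact. Each later iteration refreshes the $r$ pairs with the largest Euclidean distance from their stored values.

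The example exploits the dependence of this distance on the scaling of the constraints. It is an instance of (IQP) outside the class $\mathcal P(m,\varepsilon)$.

**Proposition 4.** *For integers $r,J\ge1$, put $m=r+1$, $M=14J^2$ and $B=2000rJ^2$. Consider the problem in one variable*

$$\text{minimize }\tfrac12x^2\quad\text{subject to } x\ge0\text{ and }r\text{ copies of }Mx\ge-MB.$$

*Start with $\mu=1/10$ at the primal-dual feasible point with $x=1$ and $\lambda_is_i=1$ for $i\ge2$. If $\varepsilon\le1/(2J^2)$, then the algorithm with update rank $r=m-1$ makes at least $J$ iterations, and the first $J$ steps are unit steps.*

*Proof.* The copies have equal multipliers. Put $\nu=rM\lambda_2$. Unit steps preserve feasibility, so $s_1=x$, $\lambda_1=x-\nu$ and $s_2=M(x+B)$. Initially $\nu=\nu^0=r/(1+B)$. Thus $\|F_1(z^0)\|=\nu^0<1$, as the algorithm requires of its starting point.

We show by induction that at iteration $k$, $0\le k<J$, the first pair is stored at its initial value, all other stored pairs are current, and

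$$\frac1{k+1}\le x\le1,\qquad\frac{x^2}{30}\le\mu\le\frac{2x^2}3,\qquad0<\nu\le\frac{11r\mu}B. \tag{6}$$

This holds for $k=0$. Put $\zeta=2r/B=1/(1000J^2)$. From (6) and $\mu\le1/10$ we get $\nu\le\zeta\le x^2/1000\le\mu/30$.

The modified Newton equations for $x^+=x+\Delta x$ and $\nu^+$ are

$$\nu^+=\frac{r\mu-\nu\Delta x}{x+B},\qquad\Big(2-\nu^0+\frac\nu{x+B}\Big)\Delta x=\mu-x^2+\Big[\frac{r\mu}{x+B}-(1-x)\nu\Big].$$

The coefficient of $\Delta x$ is within $\zeta$ of $2$, and the bracket has absolute value at most $\zeta$. Hence $|\Delta x-(\mu-x^2)/2|\le\zeta$. It follows that

$$-\frac{x^2}2\le\Delta x\le-\frac{x^2}7,\qquad\frac\nu{22}\le\nu^+\le\frac{1.1\,r\mu}B.$$

Every slack and multiplier keeps more than $2\%$ of its value, so both step sizes are $1$. Also $x^+\ge x/(1+x)\ge1/(k+2)$.

Each copy moves by at least $M|\Delta x|\ge2$, whereas the first pair is within $\sqrt2$ of its stored value. The next update therefore refreshes exactly the copies. If $k+1<J$, then $\|F_0(z^+)\|\ge x^+(x^+-\zeta)>\varepsilon$, so the algorithm does not stop at $z^+$.

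It remains to check the next barrier parameter $\mu^+$. Since $\mu\le x^2\le1$,

$$x^+\ge\frac{x^2+\mu}{2x}-\zeta\ge\sqrt\mu-\zeta,\qquad\text{so}\qquad(x^+)^2\ge\mu-2\zeta.$$

The first complementarity residual at $z^+$ is within $\zeta$ of $(x^+)^2-\mu$. Each of the others equals $(\nu^+-\nu)\Delta x/r$, so together they have norm at most $\zeta$.

If $\|F_\mu(z^+)\|>\mu$, then $\mu^+=\mu$. The preceding estimates force $(x^+)^2>2\mu-2\zeta\ge3\mu/2$, and $\mu\ge(x^+)^2/30$ holds because $x^+\le x$.

Otherwise, $\mu/2\le(x^+)^2\le3\mu$. The first complementarity residual for the parameter $\mu/10$ then exceeds $\mu/10$, so exactly one reduction occurs and $\mu^+=\mu/10$.

In both cases (6) holds at the next iteration. ∎

For fixed $r$ and $\varepsilon=1/(2J^2)$, the input has $\mathcal O(\log J)$ bits, so the iteration count is exponential in its length. The heuristics H1 and H2 of [5] act only when a ratio test has given a value below one. This does not happen in these $J$ iterations, so the proposition holds with either heuristic. It does not cover periodic refactorization.

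## 5 Conclusion

For deterministic methods that access the Hessian through products and structured solves, we have determined the trade-off between update rank and number of calls up to constant factors, in the ranges of Corollary 1. No choice of pairs improves on the order achieved by partial updating with preconditioning, which selects entries by their relative change. Selection by Euclidean change can take exponentially many iterations if the Jacobian is never refactorized.

The lower bounds are worst-case statements for large $m$. They do not address methods that exploit sparsity or other visible structure in $H$. The hard problems are strictly convex and have linearly independent constraint gradients, but we do not claim that they satisfy strict complementarity. Our adversary is adaptive, and the proof does not cover randomized methods.

## Appendix

### Proof of Proposition 1

The solution satisfies $\varepsilon\|x^*\|^2\le x^{*T}Hx^*\le H_{11}\le1$. With $U=\varepsilon^{-1/2}$ and $s=x-e_1$, we may therefore add the bounds $s\le2Ue$. Put

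$$\beta(x)=-\sum_i\big(\ln s_i+\ln(2U-s_i)\big),\qquad\varphi_t(x)=\tfrac t2x^THx+\beta(x).$$

Let $\|\cdot\|_x$ be the norm defined by $\nabla^2\varphi_t(x)$, let $\|\cdot\|_x^*$ be its dual, and put $\nu_t(x)=\|\nabla\varphi_t(x)\|_x^*$.

The function $\varphi_t$ is self-concordant, and we use two standard facts [12, Section 4.1]. First, if $\nu_t(x)<1$, then the minimizer $x(t)$ satisfies $\|x-x(t)\|_x\le\nu_t(x)/(1-\nu_t(x))$. Second, if $\varrho=\|h\|_x<1$, then $x+h$ is in the domain, and the Hessian there lies between $(1-\varrho)^2$ and $(1-\varrho)^{-2}$ times the Hessian at $x$. Integration along $h$ gives

$$\nu_t(x+h)\le\frac1{1-\varrho}\Big(\|\nabla\varphi_t(x)+\nabla^2\varphi_t(x)h\|_x^*+\frac{\varrho^2}{1-\varrho}\Big). \tag{7}$$

Start with $s=Ue$ and $t=\varepsilon/(40\sqrt m)$, so that $\nu_t\le1/20$. In each step, first multiply $t$ by $1+\alpha$, where $\alpha=1/(40\sqrt m)$. The new gradient is $(1+\alpha)\nabla\varphi_t-\alpha\nabla\beta$, the Hessian increases, and $\|\nabla\beta\|_x^*\le\sqrt m$. Hence the new value of $\nu_t$ is at most $1/10$. Then take a step $h$ that approximates the Newton step with relative error at most $1/10$ in $\|\cdot\|_x$. We have $\|h\|_x\le0.11$, and (7) restores $\nu_t\le1/20$.

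The Newton matrix is $t(H+D)$, where $D=\nabla^2\beta(x)/t$ is diagonal. Store a matrix $\bar D$, initially equal to $D$, and reset $\bar D_{ii}$ to $D_{ii}$ whenever their ratio leaves $[1/\tau,\tau]$. The preconditioner $H+\bar D$ then gives condition number at most $\tau^2$. Conjugate gradients therefore find $h$ with $\mathcal O(\tau)$ calls.

To count the resets, put $\varrho_i=|h_i|(\nabla^2\beta(x))_{ii}^{1/2}$. Then $\sum_i\varrho_i\le0.11\sqrt m$. Both $s_i$ and $2U-s_i$ change by a relative amount of at most $\varrho_i$. The numbers $\ln D_{ii}$ thus move by at most $3\sum_i\varrho_i+m\alpha\le\sqrt m$ in total per step. Each reset requires a movement of at least $\ln\tau$, so $J$ steps have total rank at most $J\sqrt m/\ln\tau$.

Stop when $t\ge144m\varepsilon^{-4}$, which takes $J=\mathcal O(\sqrt mL)$ steps. The objective gap at $x(t)$ is at most $2m/t$. Strong convexity and the first fact above give

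$$\|x-x^*\|\le d:=3\sqrt{m/(t\varepsilon)}.$$

Return $x$, $s=x-e_1$ and $\lambda=\max\{Hx,0\}$. Since $\lambda^*=Hx^*\ge0$, we have $\|\lambda-\lambda^*\|\le d$ and $\|Hx-\lambda\|\le d$. Also $\|\lambda^*\|$, $\|s^*\|$ and $d$ are at most $U$, so $\|\Lambda Se\|\le3Ud$. Hence $\|F_0(z)\|\le4Ud\le\varepsilon$. ∎
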